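# Sharp convergence and risk bounds along the path of isotonic recursive partitioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Isotonic Recursive Partitioning (IRP) computes an isotonic regression through a sequence of cuts. Luss, Rosset and Shahar proved that every intermediate model is isotonic and proposed early stopping as a form of regularization. We strengthen their theorem by determining how good these models are. For any partial order and any responses of range $R$, the mean squared training error after $k$ cuts is within $R^2/(3(k+1)^2)$ of the optimum, and the constant $1/3$ is best possible. We also find the worst-case order for every Bregman loss, which is $k^{-2}\log k$ for the logistic loss, and the best constant for smooth convex losses. We then study step signals on lattices of dimension $d\ge3$. Unless the levels satisfy an explicit tie condition, one model on the path has risk proportional to the number of corners of the level sets, divided by $n$. This can be of order $1/n$. Every other model, including the full isotonic regression, has risk at least of order $n^{-2/d}$. A simple stopping rule finds the good model, and a shift of the cuts removes the tie condition.

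## 1. Introduction

Suppose that a response $y_x$ is observed at each point of a set $V$ of $n$ covariate vectors, and that $V$ carries a partial order $\preceq$, usually the coordinate-wise order of $\mathbb R^d$. Let $\mathcal G$ be the set of isotonic vectors, those with $g_x\le g_{x'}$ whenever $x\preceq x'$. Isotonic regression computes

$$\hat y=\mathop{\arg\min}_{g\in\mathcal G}\|y-g\|^2. \tag{1}$$

Problem (1) can be solved by repeatedly cutting groups of observations in two [Maxwell and Muckstadt (1985), Spouge, Wan and Wilbur (2003)]. Its solution overfits as $d$ grows. Luss, Rosset and Shahar (2012) therefore proposed using the model $M_k$ that fits group averages after only $k$ cuts, and named the procedure IRP. Their main result, Theorem 4 of their paper, is that every $M_k$ belongs to $\mathcal G$. The algorithm was extended to convex losses by Luss and Rosset (2014) and Painsky and Rosset (2016). Won and Jung (2024) corrected these extensions for losses whose minimizers are not unique.

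These theorems leave two questions open. The first is how much of the fit is lost by stopping early. We prove that, with no further assumptions,

$$\|y-M_k\|^2-\|y-\hat y\|^2\le\frac{nR^2}{3(k+1)^2},\qquad R=\max\hat y-\min\hat y,$$

and that $1/3$ cannot be lowered. The proof starts from the observation that IRP splits the values of $\hat y$ at successive conditional means. This operation is known elsewhere. It generates the martingale of Dubins (1968), and Bilgin et al. (2025) bound its Wasserstein-1 error when all cells are split in each round. Applied to the cumulative sums of the sorted values, it is the chord rule for approximating a convex function. Rote (1992) proved that this rule has uniform error $O(k^{-2})$, and Daskalakis, Diakonikolas and Yannakakis (2016) found its competitive ratio. Once the connection is made, the exponent 2 above is due to Rote. Our contributions to this question are the exact constant, the exact order for each Bregman loss, and a sharp bound for general smooth convex losses, whose cuts are no longer determined by $\hat y$.

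The second question is whether an intermediate model estimates the signal better than $\hat y$. As far as we know, the evidence has so far been experimental. On a lattice of dimension $d\ge3$, Han et al. (2019) showed that $\hat y$ attains the minimax rate $n^{-1/d}$ for bounded signals, up to logarithms. For signals that are constant on a few boxes they obtained $n^{-2/d}$ up to logarithms, and showed that this cannot be improved even for constant signals. A different method, the block estimator of Deng and Zhang (2020), attains $1/n$ up to logarithms for such signals.

We show that, for fixed levels satisfying a generic condition, IRP attains $1/n$ with no logarithm. More generally, we find the exact order of its risk for step signals with boundaries of any shape, and we show that the gain is lost when the condition fails. For step signals, this answers the closing question of Luss, Rosset and Shahar (2012), who asked when the first iterations avoid overfitting.

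Section 2 proves the convergence bound and Section 3 treats other losses. Section 4 gives the results on risk and degrees of freedom. Section 5 discusses an extension and some limitations. Proofs for Sections 3 and 4 are in the Appendix.

### 1.1. Definitions

For a vector $v$ and $A\subseteq V$, write $v(A)=\sum_{x\in A}v_x$ and $\bar v_A=v(A)/|A|$. Thus $(y-t)(A)=y(A)-t|A|$ for a number $t$. A set $B\subseteq A$ is an *upper set* of $A$ if $x\in B$, $x'\in A$ and $x\preceq x'$ imply $x'\in B$. Lower sets are defined by reversing the order. When $A$ is not named, it is $V$. An upper set is *optimal at $t$* if it maximizes $(y-t)(U)$ over all upper sets $U$. We write $z_+=\max(z,0)$ and use $\triangle$ for symmetric difference. The number $R$ is at most the range of $y$.

## 2. IRP and convergence along its regularization path

Section 2.1 recalls how $\hat y$ determines the optimal upper sets. Section 2.2 uses this to describe the groups formed by IRP, and Section 2.3 proves the main theorem.

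### 2.1. Level sets of the isotonic solution

Let $r=y-\hat y$. For an upper set $U$, the vector $\hat y+s\mathbf 1_U$ is isotonic when $s>0$. If $U=\{\hat y>t\}$, it is also isotonic for small $s<0$. Optimality in (1) gives $r(U)\le0$ for every upper set and $r(\{\hat y>t\})=0$ for every $t$. Since $(y-t)(U)=r(U)+(\hat y-t)(U)$, it follows that

$$U\text{ is optimal at }t\iff r(U)=0\ \text{ and }\ \{\hat y>t\}\subseteq U\subseteq\{\hat y\ge t\}. \tag{2}$$

This threshold description is classical; see, for example, Hochbaum and Queyranne (2003).

### 2.2. The algorithm and its groups

Define the *value* of a group $G\subseteq V$ by

$$\Delta(G)=\max\{(y-\bar y_G)(B):B\text{ is an upper set of }G\}.$$

This is half the optimal cut objective of Luss, Rosset and Shahar (2012). IRP starts from the single group $V$. Each iteration selects a group $G$ of largest value. If that value is zero, the algorithm stops. Otherwise it replaces $G$ by a maximizer $B$ and $G\setminus B$. Ties may be broken arbitrarily.

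The model $M_k$ equals $\bar y_G$ on each group $G$ present after $k$ cuts, and $\Delta_k$ is the largest value of these groups. Both sequences are held constant once the algorithm stops. The next proposition describes the groups.

**Proposition 1.** *Suppose that $k$ cuts have been made. There are numbers $\min\hat y=t_0\le\dots\le t_{k+1}=\max\hat y$ and upper sets $V=U_0\supset\dots\supset U_{k+1}=\emptyset$ with the following properties.*

*(a) Each $U_j$ is optimal at $t_j$, and the groups are $G_j=U_{j-1}\setminus U_j$. On $G=G_j$, the vector $\hat y$ lies in $[t_{j-1},t_j]$ and has average $\bar y_G$, and*

$$\Delta(G)=\sum_{x\in G}(\hat y_x-\bar y_G)_+=\sum_{x\in G}(\bar y_G-\hat y_x)_+. \tag{3}$$

*(b) The numbers $t_1,\dots,t_k$ are the averages of the groups cut so far. If $G_j$ was produced by cutting $H$, then $\bar y_H\in\{t_{j-1},t_j\}$ and*

$$\Delta(G_j)\le\Delta(H)=|G_j|\,|\bar y_{G_j}-\bar y_H|.$$

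*Proof.* We use induction. By (2), $V$ is optimal at $\min\hat y$ and $\emptyset$ is optimal at $\max\hat y$. Suppose that the chain has been constructed, and let $G=G_j$. Then (2) gives $r(G)=0$ and $t_{j-1}\le\hat y\le t_j$ on $G$. If $B$ is an upper set of $G$, then $B\cup U_j$ is an upper set of $V$. Hence $r(B)\le0$ and

$$(y-t)(B)\le\sum_{x\in G}(\hat y_x-t)_+.$$

If $\hat y$ is constant on $G$, this shows that $\Delta(G)=0$.

Otherwise, take any $t$ strictly between the extreme values of $\hat y$ on $G$. Then $U_j\subseteq\{\hat y>t\}\subseteq U_{j-1}$, and equality holds above for $B=G\cap\{\hat y>t\}$. So $B\cup U_j$ is optimal at $t$ for every maximizer $B$, and by (2) it lies strictly between $U_j$ and $U_{j-1}$. Taking $t=\bar y_G$ proves (3) and shows that cutting $G$ extends the chain with the threshold $\bar y_G$.

The equality in (b) follows from the definition of the cut and $(y-\bar y_H)(H)=0$. For the upper piece of $H$ we have $\bar y_{G_j}\ge\bar y_H$, so the first sum in (3) gives $\Delta(G_j)\le\Delta(H)$. For the lower piece use the second sum. ∎

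### 2.3. The sharp rate of convergence

We can now state the main result. Its first assertion is the theorem of Luss, Rosset and Shahar (2012).

**Theorem 2.** *For every partial order, every $y$ and every $k\ge0$, the model $M_k$ is isotonic and*

$$\|y-M_k\|^2-\|y-\hat y\|^2=\|\hat y-M_k\|^2\le\frac{nR^2}{3(k+1)^2}. \tag{4}$$

*Whenever $k+1=3q$ with $q$ a power of two, there are data sets of size $6q$ for which the ratio of the two sides is arbitrarily close to one.*

*Proof.* By Proposition 1, the averages $\bar y_{G_j}$ are nondecreasing in $j$. Every set $\{M_k>t\}$ is therefore one of the $U_j$, so $M_k$ is isotonic. The model $M_k$ is the orthogonal projection of both $y$ and $\hat y$ onto the vectors that are constant on groups, and $\langle r,\hat y\rangle=0$. Hence both sides of the equality in (4) equal $\|\hat y\|^2-\|M_k\|^2$. If IRP stops before making $k$ cuts, then $M_k=\hat y$ by (3). So assume that it makes $k$ cuts.

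For a group $G=G_j$, put

$$p=|G|,\quad u=\bar y_G-t_{j-1},\quad v=t_j-\bar y_G,\quad \ell=u+v,\quad e=\sum_{x\in G}(\hat y_x-\bar y_G)^2.$$

Positive deviations of $\hat y$ from $\bar y_G$ are at most $v$, and negative ones are at most $u$ in size. Also $\sum_G(\hat y_x-t_{j-1})(t_j-\hat y_x)\ge0$. Together with (3), these facts give

$$e\le\ell\,\Delta(G),\qquad e\le puv. \tag{5}$$

The second inequality settles $k=0$, since $uv\le R^2/4$.

For $k\ge1$, let $\delta=\Delta_{k-1}$ be the value of the last cut, and put $s=\delta/p$. By Proposition 1(b), the sequence $\Delta_0,\Delta_1,\dots$ is nonincreasing. Thus $\Delta(G)\le\delta$, while the group that was cut to produce $G$ had value at least $\delta$. That value is $pu$ or $pv$. Therefore

$$s\le\max(u,v),\qquad e/p\le\min(s\ell,uv). \tag{6}$$

We claim that $e/p\le\frac43s(\ell-s)$. There are three cases.

1. If $s\le\ell/4$, then $s\ell\le\frac43s(\ell-s)$.
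2. If $\ell/4\le s\le\ell/2$, then $uv\le\ell^2/4\le\frac43s(\ell-s)$.
3. If $s\ge\ell/2$, then $\max(u,v)\ge s\ge\ell/2$, so $uv\le s(\ell-s)$.

Hence $e\le\frac43\delta(\ell-\delta/p)$. Over the $k+1$ groups we have $\sum\ell=R$ and $\sum1/p\ge(k+1)^2/n$. Summing and then maximizing over $\delta$ gives

$$\|\hat y-M_k\|^2\le\frac43\,\delta\Bigl(R-\frac{\delta(k+1)^2}{n}\Bigr)\le\frac{nR^2}{3(k+1)^2}.$$

For sharpness, fix $0<\eta<1/2$. For each $i=1,\dots,q$, form

- a *left cell* with two copies of each of the responses $-(i-\frac12)\pm\frac12(1-\eta)$;
- a *right cell* with one copy of each of the responses $(2i-1)\pm(1-2\eta)$.

Place all responses in increasing order on a chain. Then $\hat y=y$, $n=6q$ and $R\le3q$. The left responses sum to $-2q^2$ and the right responses to $2q^2$, so the first cut separates the two sides. On either side, a run of $2^h$ cells with $h\ge1$ is cut into halves and has value at least 2. A single left cell has value $1-\eta$ and a single right cell has value $1-2\eta$.

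The first $2q-1$ cuts therefore isolate the cells, and the next $q$ cuts split the left cells. At $k=3q-1$ the error is $2q(1-2\eta)^2$, while the right side of (4) is at most $2q$. Let $\eta\to0$. ∎

At any $k$, no other $(k+1)$-valued fit can improve (4) by more than a factor of four in the worst case. Indeed, for $y=(1,\dots,n)$ on a chain, a group of size $p$ has squared error at least $(p^3-p)/12$. The total is then at least $(n^3/(k+1)^2-n)/12$.

We record two by-products for later use:

$$\|\hat y-M_k\|^2\le R\Delta_k,\qquad \Delta_k\le\frac{nR}{(k+2)^2}. \tag{7}$$

The first follows by summing (5). For the second, suppose that $\Delta_k>0$. By (6), each of the $k+2$ groups of $M_{k+1}$ has $\ell\ge\Delta_k/p$, and we sum over these groups. This second inequality is the chord-rule estimate in our setting.

## 3. Other loss functions

Let the responses lie in $[0,1]$. Let $\phi$ be continuous and convex on $[0,1]$ and differentiable on $(0,1)$. The associated Bregman loss is

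$$F_\phi(g)=\sum_x\{\phi(y_x)-\phi(g_x)-\phi'(g_x)(y_x-g_x)\},$$

where a term with $g_x=y_x$ is zero. The same $\hat y$ minimizes all these losses under isotonicity [Barlow and Brunk (1972)], so one IRP path serves for all of them.

Let $E_k(\phi)$ be the supremum of $\{F_\phi(M_k)-F_\phi(\hat y)\}/n$ over all such data sets, and define

$$\omega_\phi(\delta)=\phi(0)-\phi(\delta)+\phi(1)-\phi(1-\delta).$$

**Theorem 3.** *For every $\phi$ and every $k\ge1$, with $\delta=(k+2)^{-2}$,*

$$2^{-10}\,\omega_\phi(\delta)\le E_k(\phi)\le\omega_\phi(\delta).$$

*The lower bound holds already for binary responses on a chain.*

The logistic loss, which Luss, Rosset and Shahar (2012) use in their genetic application, corresponds to $\phi(z)=z\log z+(1-z)\log(1-z)$. Its worst-case excess is therefore of exact order $k^{-2}\log k$.

Losses such as Huber's call for the generalized algorithm of Luss and Rosset (2014). Let $F(g)=\sum_xf_x(g_x)$, where each $f_x$ is convex, has a $\beta$-Lipschitz derivative and has a minimizer in $[a,b]$. Put $h_t(A)=-\sum_{x\in A}f_x'(t)$. The algorithm is as before, with these changes:

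- Each group $G$ carries an interval, initially $[a,b]$.
- The fit $w_G$ is a minimizer of $\sum_{x\in G}f_x$ that lies in this interval.
- The value is $\Delta(G)=\max_Bh_{w_G}(B)$, over upper sets $B$ of $G$.
- A cut divides the interval at $w_G$ and gives the upper part to $B$.

Some restriction on the choice of minimizer is necessary, as Won and Jung (2024) showed.

**Theorem 4.** *The generalized algorithm is well defined, each of its models is isotonic, and*

$$F(M_k)-\min_{g\in\mathcal G}F(g)\le\frac{\beta n(b-a)^2}{4(k+1)^2}.$$

*The constant $1/4$ is best possible over this class of losses.*

## 4. Risk and degrees of freedom along the path

We return to squared error. Let $V=\{1,\dots,N\}^d$ with $d\ge3$ and $N\ge2$, so that $n=N^d$. Let $y=\theta+\varepsilon$, where $\theta$ is isotonic and the errors are independent with

$$\mathbb Ee^{s\varepsilon_x}\le e^{s^2\sigma^2/2}\quad\text{for all real }s. \tag{8}$$

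Fix $K\ge2$, levels $a_1<\dots<a_K$, positive proportions $\pi_1,\dots,\pi_K$ that sum to one, and constants $A_0,\kappa>0$. In the *step model*, $\theta$ takes its values among the levels and, with $Q_j=\{\theta=a_j\}$,

$$\bigl||Q_j|/n-\pi_j\bigr|\le A_0/N,\qquad \mathbb P(y_x\ge a_K)\ge\kappa,\qquad \mathbb P(y_x\le a_1)\ge\kappa \tag{9}$$

for all $j$ and $x$. The first condition holds when a fixed isotonic step function on $[0,1]^d$ is sampled at the points $x/N$. The noise conditions hold for Gaussian errors, and for binary responses with levels in $(0,1)$.

Two features of the signal govern the path. The first is geometric. Put $T_0=V$ and $T_j=\{\theta>a_j\}$. The *corners* of $T_j$ are its minimal points together with the maximal points of its complement. Let $\chi$ be the sum of the numbers of corners of $T_1,\dots,T_{K-1}$. If $\theta$ is constant on each of $m$ boxes that partition $V$, then $\chi\le Km$. If $\theta$ depends on only $s$ coordinates, then $\chi\le2KN^{s-1}$.

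The second feature is arithmetic. For an interval $I$ of indices, put

$$\mu_I=\sum_{j\in I}\pi_ja_j\Big/\sum_{j\in I}\pi_j.$$

Build a tree with root $\{1,\dots,K\}$. A node $I$ is *terminal* if $\mu_I$ is one of the levels. Otherwise its children are $\{j\in I:a_j<\mu_I\}$ and $\{j\in I:a_j>\mu_I\}$. We call the signal *tied* if some terminal node has more than one element, and *untied* otherwise.

Two-level signals are always untied. Three equally spaced levels in equal proportions are tied. For given proportions, the tied vectors of levels lie in finitely many hyperplanes.

In statements about the step model, $c$ and $C$ are positive constants that depend only on $d,\sigma,\kappa,A_0$, the levels and the proportions. We assume that $N$ exceeds a constant of the same kind.

**Theorem 5.** *In the step model the following hold.*

*(a) If the signal is untied, then*

$$c\,\frac{\chi}{n}\le\frac1n\,\mathbb E\|M_{K-1}-\theta\|^2\le C\,\frac{\chi}{n}.$$

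*(b) With probability at least $1-C/N$,*

$$\frac1n\|M_k-\theta\|^2\ge c\,n^{-2/d}$$

*simultaneously for all $k\ne K-1$ if the signal is untied, and for all $k$ if it is tied.*

Part (b) includes $\hat y$, which equals $M_k$ for large $k$. For an untied signal on a bounded number of boxes, early stopping thus divides the risk by a factor of order at least $n^{1-2/d}$. It also gives a polynomial gain for every untied step signal that depends on at most $d-2$ coordinates.

The degrees of freedom change just as abruptly. Following Efron (1986), let $\mathit{df}_k=\sigma^{-2}\sum_x\operatorname{cov}(y_x,(M_k)_x)$.

**Corollary 6.** *In the untied step model, $|\mathit{df}_{K-1}|\le C\chi$, and $\mathit{df}_k\ge cn^{1-2/d}-C\chi$ for every $k\ge K$.*

The right stopping time can be read from the cut values, without knowing $K$ or $\sigma$. Define

$$\hat k=\min\{k:\Delta_k\le\lambda\},\qquad\lambda=N^{d-1}\sqrt{\log N}.$$

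**Corollary 7.** *(a) In the untied step model, $\mathbb P(\hat k\ne K-1)\le Ce^{-N/2}$ and $n^{-1}\mathbb E\|M_{\hat k}-\theta\|^2\le C\chi/n$.*

*(b) Assume only (8). For every isotonic $\theta$ with $\|\theta\|_\infty\le1$,*

$$n^{-1}\mathbb E\|M_{\hat k}-\theta\|^2\le Cn^{-1/d}\log n,\qquad\mathbb E\hat k\le Cn^{1/(2d)},$$

*where $C$ depends only on $d$ and $\sigma$.*

With standard Gaussian errors, the minimax risk over the class in (b) is at least of order $n^{-1/d}$ [Han et al. (2019), Proposition 1]. The stopped model is therefore minimax up to a logarithm.

## 5. Discussion and extensions

A tie is harmful because a threshold falls on a flat part of the signal, where the noise decides the cut. Moving the thresholds avoids this. Fix $\xi\in[0,1]$ and select $G$ as before, but cut it with a maximizer of $(y-t)(B)$ at

$$t=\bar y_G+\xi\Delta(G)/|G|.$$

This costs one extra cut problem per iteration.

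**Proposition 8.** *The shifted algorithm produces isotonic models and ends at $\hat y$. For any levels and proportions, tied or not, and all but finitely many $\xi$, it satisfies the conclusions of Theorem 5(a) and Corollary 7(a). The constants then also depend on $\xi$.*

In particular, a uniformly drawn $\xi$ works with probability one. The proof is in the Appendix.

Some limitations remain. Theorem 2 gives the exact worst case when $k+1$ is three times a power of two, and gives it within a factor of four for other $k$. Section 4 concerns lattice designs of fixed dimension. Its constants depend on the gaps between levels and on the distance from a tie, so the bound is not uniform over levels, unlike that of Deng and Zhang (2020). The transition near a tie and the case of random designs are left open.

## Appendix

**Proof of Theorem 3.** Let $\nu=d\phi'$, a measure on $(0,1)$. Up to an affine function of $z$,

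$$\phi(z)=\int\{(z-t)_+-z(1-t)\}\,\nu(dt).$$

Substitution gives $\omega_\phi(\delta)=\int\min(t,1-t,\delta)\,\nu(dt)$.

A fit $g$ that consists of group averages has $F_\phi(g)=\sum\phi(y_x)-\sum\phi(g_x)$. Both $\hat y$ and $M_k$ are of this form, and they have the same sum. Hence $F_\phi(M_k)-F_\phi(\hat y)=\int D(t)\,\nu(dt)$, where

$$D(t)=\sum_G\Bigl\{\sum_{x\in G}(\hat y_x-t)_+-|G|(\bar y_G-t)_+\Bigr\}
=\sum_G\min\Bigl\{\sum_{x\in G}(\hat y_x-t)_+,\sum_{x\in G}(t-\hat y_x)_+\Bigr\}.$$

The group $G_j$ contributes only when $t_{j-1}<t<t_j$. Its contribution is at most $n\min(t,1-t)$, and by (3) it is at most $\Delta_k$. Thus (7) gives $D(t)\le n\min(t,1-t,\delta)$, which proves the upper bound.

For the lower bound, take a power of two $q$ with $k\le q<2k$. On a chain, place in increasing order $4q^2-1$ zeros, one response $5/8$, and $12q$ copies of each of the values $1-i/(8q)$, $1\le i\le q$. Then $n=16q^2$. The overall average lies in $(5/8,7/8)$, so the first cut separates the lowest $4q^2$ points. This group has value less than $5/8$.

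Above it, each run of $2^h$ distinct values with $h\ge1$ is cut into halves and has value at least $3/4$. Cuts $2,\dots,q$ therefore leave the lowest group intact. For $t\le1/2$ we obtain

$$D(t)\ge\min\{5/8-t,\,(4q^2-1)t\}\ge2^{-9}n\min(t,\delta).$$

Replacing $y$ by $1-y$ and reversing the order gives the matching bound for $t\ge1/2$. One of the two data sets thus has excess at least $2^{-10}n\,\omega_\phi(\delta)$.

To make the responses binary, replace each response $z$ by a run of $8q$ points carrying $8qz$ ones followed by zeros. Then $\hat y=z$ on this run. By Proposition 1 the same cuts are made, and $n$ and $D$ are both multiplied by $8q$. ∎

**Proof of Theorem 4.** We show by induction that the groups have the form $G_j=U_{j-1}\setminus U_j$, with intervals $[t_{j-1},t_j]$, where $U_j$ maximizes $h_{t_j}$ over upper sets. Initially this holds because $f_x'(a)\le0\le f_x'(b)$.

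Given such a chain, let $G=G_j$. Then $h_{t_{j-1}}(G)\ge0\ge h_{t_j}(G)$, so $w_G$ exists. Note that $h_t(A)$ is nonincreasing in $t$. For any upper set $U$ and $t\in[t_{j-1},t_j]$, comparison with $U\cup U_{j-1}$ and $U\cap U_j$ gives $h_t(U\setminus U_{j-1})\le0\le h_t(U_j\setminus U)$. Hence

$$h_t(U)\le h_t(U_j)+h_t(U\cap G). \tag{10}$$

Taking $t=w_G$ shows that a cut preserves the induction hypothesis. The fits are nondecreasing along the chain, so $M_k$ is isotonic.

Truncation to $[a,b]$ does not increase $F$. It therefore suffices to compare $M_k$ with isotonic $g$ taking values in $[a,b]$. For such $g$,

$$F(M_k)-F(g)=\int_a^b\bigl[h_t(\{g>t\})-h_t(\{M_k>t\})\bigr]\,dt.$$

For $G=G_j$, write $p=|G|$, $\Delta=\Delta(G)$, $u=w_G-t_{j-1}$, $v=t_j-w_G$ and $\ell=u+v$. Each upper set $B$ of $G$ has $h_{t_j}(B)\le0$. Thus $\Delta\le\beta pv$. By (10), the integrand on $(w_G,t_j)$ is at most $\min\{\Delta,\beta p(t_j-t)\}$, which integrates to $\Delta v-\Delta^2/(2\beta p)$. Since $h_{w_G}(G)=0$, the same argument with lower sets applies on $(t_{j-1},w_G)$ and gives $\Delta\le\beta pu$. The interval of $G$ therefore contributes at most

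$$\psi(\Delta),\qquad\text{where }\psi(z)=z\ell-z^2/(\beta p).$$

This settles $k=0$, and also the case in which the algorithm has stopped.

Otherwise let $\delta=\Delta_{k-1}$. Suppose that $G$ is the upper piece of $H$; the other case is symmetric. An upper set of $G$ is an upper set of $H$, and $w_G\ge w_H$, so $\Delta(G)\le\Delta(H)$. Cut values are thus nonincreasing, and

$$\Delta\le\delta\le\Delta(H)=h_{t_{j-1}}(G)\le\beta pu.$$

It follows that $\Delta+\delta\le\beta p\ell$, and hence $\psi(\Delta)\le\psi(\delta)$. Summing over groups gives

$$F(M_k)-F(g)\le\delta(b-a)-\frac{\delta^2(k+1)^2}{\beta n}\le\frac{\beta n(b-a)^2}{4(k+1)^2}.$$

For sharpness, let $q$ be a power of two, $0<\eta<1/4$ and $\tau=\frac12-2\eta$. On a chain, use the losses $\frac12(z-y_x)^2$ with the pairs of responses $i-\frac12\pm(\frac12-\eta)$, $1\le i\le q$, in increasing order. Lower the last response by $\tau$, and append a top point with Huber loss of slope $\tau$ centered at $2q$. Then $\beta=1$, $[a,b]=[0,2q]$ and the minimum loss is zero.

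On $[0,q]$, the derivatives of the last two losses sum to the derivative of the unmodified last loss. So $q-1$ cuts isolate the pairs, and $q$ cuts of value $\frac12-\eta$ split them. The last two points remain together, since their group has the smaller value $\tau$. Their fit is $q-\eta$ and their loss is $\tau(q+\eta)$. At $k=2q-1$ the bound is $(2q+1)/4$, and the ratio tends to one as $q\to\infty$ and $\eta\to0$. ∎

The proof of Theorem 5 uses three lemmas. The first is a standard chaining estimate, included for completeness.

**Lemma 9.** *Assume (8), and let $W=\max_U|\varepsilon(U)|$, over upper sets. There are $C_0$ and $C$, depending only on $d$ and $\sigma$, such that the event $\Omega=\{W\le C_0N^{d-1}\}$ has probability at least $1-Ce^{-N/2}$.*

*Proof.* For $0\le s\le s^*=\lceil\log_2N\rceil$, tile $V$ by dyadic cubes of side $2^s$, truncated at the boundary. They form a grid of side $N_s\le2N2^{-s}$. Let $U^s$ be the union of the cubes contained in $U$, and put $U^{s^*+1}=\emptyset$. Then $U^0=U$, and $U^s$ determines $U^{s+1}\subseteq U^s$.

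The set $U^s$ is an upper set of its grid. Each of its two-dimensional slices is described by a monotone path, so there are at most $4^{N_s^{d-1}}$ possibilities for it. On each diagonal in direction $(1,\dots,1)$, at most one cube of side $2^{s+1}$ meets both $U$ and its complement. Hence $|U^s\setminus U^{s+1}|\le CN^{d-1}2^s$; for $s=s^*$ this is trivial.

By (8) and a union bound, with probability at least $1-2e^{-N}$ every $U$ satisfies

$$|\varepsilon(U^s\setminus U^{s+1})|\le C\{N^{d-1}2^s(N_s^{d-1}+N)\}^{1/2}\le C\{N^{d-1}2^{-s(d-2)/2}+N^{d/2}2^{s/2}\}.$$

Since $d\ge3$, the sum over $s$ is at most $C_0N^{d-1}$. ∎

The second lemma shows that the number of small changes to a boundary is controlled by its corners rather than its area. The encoding in the proof is the one commonly used to count lattice animals.

**Lemma 10.** *Let $L$ be a lower set of $V$ with $g\ge1$ maximal points. For each $s>0$ there is $C=C(d,s)$ such that $\sum_Ae^{-s|A|}\le e^{Cg}$, where $A$ ranges over the upper sets of $L$.*

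*Proof.* Fix an integer $h\ge1$. Let $|A|=m$, and let $\partial A$ be the set of maximal points of $L\setminus A$. For each $x\in\partial A$, choose a maximal point $z\succeq x$ of $L$. At most $gh^d$ points $x$ have $z_i-x_i<h$ in every coordinate $i$.

For any other $x$, there is a coordinate $i$ for which $x+e_i,\dots,x+he_i$ lie in $L$, and hence in $A$. Here $e_i$ is the $i$th unit vector. For fixed $i$ these segments are disjoint, because $\partial A$ is an antichain. Therefore

$$|\partial A|\le b_m:=\lfloor gh^d+dm/h\rfloor.$$

Scan $L$ in a fixed order in which larger points come first. If some point above the current one lies in $L\setminus A$, then so does the current one, and we record nothing. Otherwise the current point lies in $A$ or in $\partial A$, and we record 1 or 0 accordingly. The resulting word determines $A$, even after it is padded with zeros to length $m+b_m$. So for every $0<q<1$, the number of sets $A$ of size $m$ is at most

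$$\binom{m+b_m}{m}\le q^{-m}(1-q)^{-b_m}.$$

Take $q=e^{-s/3}$, and choose $h$ so that $(1-q)^{-d/h}\le e^{s/3}$. The sum in the lemma is then at most $(1-q)^{-gh^d}\sum_{m\ge0}e^{-sm/3}$. ∎

The third lemma shows that a threshold near a level forces overfitting. It adapts the antichain construction of Han et al. (2019) to level sets of arbitrary shape.

**Lemma 11.** *In the step model, fix $C_1>0$ and let constants depend also on $C_1$. With probability at least $1-C/N$, every upper set $U$ that is optimal at some $t$ within $C_1/N$ of a level satisfies*

$$\max\{\varepsilon(U),-\varepsilon(V\setminus U)\}\ge cN^{d-1}.$$

*Proof.* Fix $j$ and consider $a_j\le t\le a_j+C_1/N$. The case $t\le a_j$ follows by negating the data and reversing the order, and a union bound covers all $j$. By (9), $\mathbb E(\varepsilon_x)_+=\frac12\mathbb E|\varepsilon_x|\ge2\rho$, where $\rho=\kappa(a_K-a_1)/4$.

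Let $D_s$ and $H_s$ be the sets of points of $Q_j$ whose coordinate sums are equal to $s$ and greater than $s$, respectively. Put $\eta=\rho\pi_je^{-dC_1/\rho}/(3d)$. We claim that some $s$ satisfies

$$\rho|D_s|-C_1|H_s|/N\ge\eta N^{d-1}. \tag{11}$$

Otherwise $|H_{s-1}|\le(1+C_1/(\rho N))|H_s|+\eta N^{d-1}/\rho$ for all $s$. Iterating from $H_{dN}=\emptyset$ gives $|Q_j|=|H_0|\le\pi_jn/3$, which contradicts (9).

For this $s$, the set $U'=T_j\cup H_s\cup\{x\in D_s:\varepsilon_x>0\}$ is an upper set. Now $U$ is optimal at $t$, and $T_j$ maximizes $(\theta-t)(\cdot)$. Hence

$$\varepsilon(U)\ge\varepsilon(U')+(\theta-t)(U')-(\theta-t)(T_j)\ge\varepsilon(T_j\cup H_s)+\sum_{x\in D_s}(\varepsilon_x)_+-\frac{C_1}{N}(|H_s|+|D_s|).$$

The last expression does not depend on $t$ or $U$. For $N\ge C_1/\rho$, its mean is at least $\eta N^{d-1}$ by (11). Its variance is at most $\sigma^2N^d$. By Chebyshev's inequality, it exceeds $\eta N^{d-1}/2$ with probability at least $1-CN^{2-d}\ge1-C/N$. ∎

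**Proof of Theorem 5.** *Step 1: cuts between levels.* Choose $\gamma>0$ so that $|\mu_I-a_j|\ge3\gamma$ for every nonterminal node $I$ and every $j$. Define

$$S=\max_{1\le j<K}\ \max_U\ \{\varepsilon(U)-\varepsilon(T_j)-\gamma|U\triangle T_j|\},$$

where $U$ ranges over upper sets. Then $0\le S\le2W$.

The set $U$ is determined by $U\setminus T_j$, an upper set of $V\setminus T_j$, and by $T_j\setminus U$, a lower set of $T_j$. By (8) and Lemma 10, applied in both orientations,

$$\mathbb Ee^{\gamma S/\sigma^2}\le\sum_j\sum_Ue^{-\gamma^2|U\triangle T_j|/(2\sigma^2)}\le e^{C\chi}.$$

Jensen's inequality gives $\mathbb ES\le C\chi$.

Say that $U$ is *close* to $T_j$ if $|U\triangle T_j|\le S/\gamma$ and $0\le\varepsilon(U)-\varepsilon(T_j)\le2S$. If $U$ is optimal at some $t\in[a_j+2\gamma,a_{j+1}-2\gamma]$, comparison with $T_j$ gives

$$2\gamma|U\triangle T_j|\le\varepsilon(U)-\varepsilon(T_j)\le S+\gamma|U\triangle T_j|.$$

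Such a $U$ is therefore close to $T_j$.

*Step 2: IRP follows the tree.* Work on $\Omega$, where $S\le CN^{d-1}$. Let $G=U\setminus U'$ be a group, with $U$ and $U'$ consecutive sets of the chain in Proposition 1. Say that $G$ *represents* $I=\{i,\dots,j\}$ if $U$ is close to $T_{i-1}$ and $U'$ is close to $T_j$. With $Q=T_{i-1}\setminus T_j$, we then have

$$|G\triangle Q|\le2S/\gamma,\qquad|\varepsilon(G)-\varepsilon(Q)|\le2S,\qquad|\bar y_G-\bar\theta_Q|\le C\,\frac{S+|\varepsilon(Q)|}{n}. \tag{12}$$

The third bound follows from the first two, since $|G|\ge cn$ and $(\theta-\bar\theta_Q)(Q)=0$.

The set $Q$ and every upper set of $G$ are differences of two nested upper sets of $V$, so their noise sums are at most $2W$ in size. Together with (9) and (12), this gives, for a constant $C_1$,

$$|\bar y_G-\mu_I|\le C_1/N,\qquad\Delta(G)=n\sum_{l\in I}\pi_l(a_l-\mu_I)_++O(N^{d-1}). \tag{13}$$

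Thus $\Delta(G)\ge cn$ if $|I|>1$, and $\Delta(G)\le CN^{d-1}$ if $|I|=1$.

Initially $V$ represents the root. Suppose that the current groups represent nodes that partition $\{1,\dots,K\}$, not all of them singletons. By (13), IRP cuts a group that represents some $I$ with $|I|>1$. If $I$ is nonterminal, then $|\bar y_G-\mu_I|\le\gamma$, and Step 1 shows that the two pieces represent the children of $I$.

In the untied case this continues for $K-1$ cuts, after which $G_j$ represents $\{j\}$ for each $j$. In the tied case it continues until a group representing a terminal node with $|I|>1$ is cut.

*Step 3: the upper bound in (a).* On $\Omega$, (12) and $S\le Cn$ give

$$\|M_{K-1}-\theta\|^2\le2\sum_j\bigl\{|G_j|(\bar y_{G_j}-a_j)^2+(a_K-a_1)^2|G_j\setminus Q_j|\bigr\}\le C\Bigl\{S+\frac1n\sum_j\varepsilon(Q_j)^2\Bigr\}. \tag{14}$$

The right side has expectation at most $C\chi$. Off $\Omega$, use $\|M_k\|\le\|y\|$ and $\mathbb E\|y\|^4\le Cn^2$. By Cauchy–Schwarz, this event contributes at most $Cne^{-N/4}\le C$.

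*Step 4: the lower bound in (a).* On $\Omega$, for $1\le j<K$, the set $U_j$ in the chain of $M_{K-1}$ is optimal at $t_j\in[a_j+2\gamma,a_{j+1}-2\gamma]$. The fit therefore errs by at least $2\gamma$ at each point of $U_j\triangle T_j$.

Call a maximal point $x$ of $V\setminus T_j$ *active* if $y_x\ge a_K$. Call a minimal point $x$ of $T_j$ active if $y_x\le a_1$. An active corner, or one of its lattice neighbors, must lie in $U_j\triangle T_j$. Otherwise adding the corner to $U_j$, or removing it, would give a strictly better upper set at $t_j$.

On $\Omega$, the total number $Z$ of active corners thus satisfies

$$Z\le(2d+1)\sum_j|U_j\triangle T_j|\le C\|M_{K-1}-\theta\|^2.$$

By (9), $\mathbb E(Z\mathbf 1_\Omega)\ge(\kappa-\mathbb P(\Omega^c))\chi\ge\kappa\chi/2$.

*Step 5: part (b).* Work on the intersection of $\Omega$ and the event of Lemma 11. A group that represents a node with $|I|>1$ contains at least $cn$ points at each of two levels. While such a group is present, $\|M_k-\theta\|^2\ge cn$.

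For every other $k$ covered by (b), some union $U$ of groups of $M_k$ is optimal at a threshold within $C_1/N$ of a level. In the tied case, $U$ comes from the cut of the terminal node, by (13). In the untied case it comes from the $K$th cut. If no $K$th cut is made, then $M_k=\hat y$ and we take $U=\{\hat y>a_1\}$.

By Lemma 11, one of the sets $A=U$ and $A=V\setminus U$ has $|\varepsilon(A)|\ge cN^{d-1}$. Since $A$ is a union of groups, $(M_k-\theta)(A)=\varepsilon(A)$. Hence

$$\|M_k-\theta\|^2\ge\varepsilon(A)^2/n\ge cN^{d-2}=cn^{1-2/d}.\qquad∎$$

**Proof of Corollary 6.** We have $\sigma^2\mathit{df}_k=\mathbb E\langle\varepsilon,M_k-\theta\rangle$. On $\Omega$,

$$\langle\varepsilon,M_{K-1}-\theta\rangle=\sum_j\bigl\{(\bar y_{G_j}-a_j)\varepsilon(G_j)+a_j(\varepsilon(G_j)-\varepsilon(Q_j))\bigr\}.$$

By (12), its absolute value is at most a constant times the right side of (14). The event $\Omega^c$ is handled as in Step 3. This proves the first claim.

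For the second, use

$$2\langle\varepsilon,M_k-\theta\rangle=\|M_k-\theta\|^2+\|\varepsilon\|^2-\|y-M_k\|^2.$$

The training error is nonincreasing in $k$. For $k\ge K$ this gives

$$2\sigma^2(\mathit{df}_k-\mathit{df}_{K-1})\ge\mathbb E\|M_k-\theta\|^2-\mathbb E\|M_{K-1}-\theta\|^2,$$

and Theorem 5 applies. ∎

**Proof of Corollary 7.** For large $N$ we have $CN^{d-1}<\lambda<cn$. By (13), $\hat k=K-1$ on $\Omega$, and Step 3 gives (a).

For (b), the projection inequality gives $\|\hat y-\theta\|^2\le\langle\varepsilon,\hat y-\theta\rangle$. An isotonic $g$ equals $(\min g)\mathbf 1_V+\int_{\min g}^{\max g}\mathbf 1_{\{g>t\}}\,dt$, so $|\langle\varepsilon,g\rangle|\le3\|g\|_\infty W$. Also $\|\hat y\|_\infty\le\|y\|_\infty$. Using (7),

$$\|M_{\hat k}-\theta\|^2\le2R\lambda+6(\|y\|_\infty+1)W.$$

We have $R\le2\|y\|_\infty$ and $\mathbb E\|y\|_\infty\le C\sqrt{\log n}$. The expectation over $\Omega$ is therefore at most $CN^{d-1}\log n$, and $\Omega^c$ is handled as before. Finally, if $\hat k\ge1$, then $\lambda<\Delta_{\hat k-1}\le nR/(\hat k+1)^2$. Hence $\mathbb E\hat k\le(n\,\mathbb ER/\lambda)^{1/2}\le CN^{1/2}$. ∎

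**Proof of Proposition 8.** If $\Delta(G)>0$, then (3) gives $\Delta(G)<|G|(\max_G\hat y-\bar y_G)$. The shifted threshold thus lies strictly between the extreme values of $\hat y$ on $G$. The proof of Proposition 1(a) covers every such threshold. So the models are isotonic, and the last one is $\hat y$.

On $\Omega$, if $G$ represents $I$ with $|I|>1$, then (13) shows that its threshold is $\mu_I(\xi)+O(1/N)$, where

$$\mu_I(\xi)=\mu_I+\xi\,\frac{\sum_{l\in I}\pi_l(a_l-\mu_I)_+}{\sum_{l\in I}\pi_l}.$$

This number lies strictly between the extreme levels of $I$ and is strictly increasing in $\xi$. For all but finitely many $\xi$, none of the numbers $\mu_I(\xi)$ with $|I|>1$ is a level. Define the tree and $\gamma$ from these numbers. Every terminal node is then a singleton.

Steps 1–4 use only Proposition 1(a), the selection of a group of largest value, and the separation of the thresholds from the levels. They therefore apply to the shifted algorithm, as does the proof of Corollary 7(a). ∎
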